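# Tight Collusion Bounds for Sybil-Proof Information Propagation with Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A sponsor with a fixed budget wants the participants in a crowdsourcing task to work and to invite their contacts. Newcomers dilute the budget, so one participant may bribe another to keep them out. We determine how far such collusion can be contained by mechanisms that guarantee a nonzero rate of pay depending only on the total contribution. Capacities are arbitrary positive numbers whose total is not bounded in advance. Colluders share money but not capacity or contacts, and a fake identity can be invited only by its creator.

If every agent has at most $\Delta\ge2$ children, the smallest achievable factor by which $k$ colluders can multiply their reward is exactly $\Delta^{k-1}$. A single mechanism, the Balanced Flow Reward Mechanism (BFRM), attains this factor for all $k$ and $\Delta$. It is also exactly Sybil-proof and asymptotically budget balanced. Without a degree bound, no finite factor is achievable, even for pairs. On trees, the exact factor is $2^{k-1}$ whatever the degrees.

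## 1 Introduction

Referral rewards let a sponsor recruit people whom she cannot reach herself. They won the DARPA Network Challenge [Pickard et al., 2011] and they drive multi-level marketing [Emek et al., 2011]. Zheng et al. [2024] introduced a model of such rewards with a fixed budget, in which each agent has a capacity for work and can divide it among fake identities. Their Propagation Reward Distribution Mechanism (PRDM) is approximately Sybil-proof under a majority assumption. They close by asking about the trade-off among Sybil attacks, collusion and incentives.

The first difficulty comes from the budget. The rate of pay must eventually fall as the task spreads, so an invitation can harm bystanders. A mechanism may protect the inviter from this harm, but the bystanders can still pay her to stay silent. Under PRDM, two agents can multiply their joint reward by an arbitrarily large factor in this way (Section 4.1).

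The second difficulty is that the sponsor cannot outbid the bribes. A network may contain arbitrarily many agents who can each block the same newcomers, and most of them must be paid almost nothing. The rewards of the others must therefore be stable under whatever such an agent does, on networks with cycles and overlapping invitations.

We study mechanisms with a *guarantee*: each unit of work earns at least $g(C)$ when the total contribution is $C$, for some nonincreasing $g\not\equiv0$. PRDM has such a guarantee. Each colluder may work less, withhold invitations and invite fake identities, and the colluders share the proceeds. With no prior bounds on the capacities or their total, the best achievable gain factor for $k\ge2$ colluders is as follows.

| Networks | Best achievable factor |
|---|---|
| Trees of any degree | $2^{k-1}$ |
| At most $\Delta\ge 2$ children per agent | $\Delta^{k-1}$ |
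| All directed networks | no finite factor |

The table rests on three contributions.

- We give a mechanism, BFRM, with factor $\Delta^{k-1}$ for every $k\ge1$ and $\Delta\ge2$. It needs to know neither number. It matches the guarantee of PRDM, and it can be tuned to come within a constant factor of the guarantee of any incentive compatible mechanism that respects the budget.
- We prove the stability result behind BFRM. In the most evenly spread flow from a source to a set of sinks, a non-sink vertex with $d$ children cannot raise any sink's share by more than a factor $\max(2,d)$, however she rewires the paths to those children.
- We prove matching lower bounds. They hold even if colluders only withhold invitations and Sybil-proofness is not required.

**Related work.** Shi et al. [2020] studied propagation with a budget but without fake identities. Douceur and Moscibroda [2007] designed Sybil-resistant lotteries on trees and required pay proportional to contribution. Our notion of a guarantee relaxes that requirement. Further Sybil-proof rewards on trees are due to Emek et al. [2011], Drucker and Fleischer [2012], and Lv and Moscibroda [2016]. For answer querying, Nath et al. [2012], Zhang et al. [2020], and Zhang and Tang [2023] found conflicts between Sybil-proofness and collusion-proofness, and the last two also studied approximate versions. Collusion there means that agents on one path pose as a single agent. Our colluders may lie anywhere in the network and profit by excluding others.

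Our tools have precedents in network flow theory. Lexicographically optimal flows go back to Megiddo [1974]. The labels in Lemma 1 are a form of the thin-flow labels of Koch and Skutella [2011], and Lemma 2 adapts the uniqueness argument of Cominetti et al. [2015]. Lemma 3 is a substitutes property of the kind studied by Gale and Politof [1981]. The idea that one failure should cost a factor of two comes from the work of Baswana et al. [2016] on fault-tolerant reachability. To our knowledge, the stability result (Lemma 4) is new. We prove all four lemmas in full.

Section 2 gives the model and Section 3 the mechanism. Section 4 proves its properties. Section 5 proves the lower bounds and treats trees, and Section 6 concludes.

## 2 The Model

We use the model of Zheng et al. [2024]. A sponsor $s$ has a budget $B>0$. The social network is a finite directed graph on $\{s\}\cup N$. Agent $i\in N$ has a private type $t_i=(n_i,c_i)$, where $n_i\subseteq N$ is her set of children and $c_i>0$ is her capacity. The sponsor always invites all her children.

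**Definition 1.** A **strategy** $a_i$ of agent $i$ consists of a finite set of identities $\nu_i\ni i$ and, for each $j\in\nu_i$, a contribution $c'_j>0$ and a set of invitees $n'_j$, such that

- $\sum_{j\in\nu_i}c'_j\le c_i$;
- $n'_j\subseteq n_i\cup\nu_i$ for all $j\in\nu_i$.

The truthful strategy, also written $t_i$, uses one identity, contributes $c_i$ and invites $n_i$.

Identities other than $i$ are fake, and only identities of $i$ can invite them. This is the Sybil attack of Zheng et al. [2024, Definition 8] and of Chen et al. [2022]. Zheng et al. also discuss parallel attacks, in which an agent's parents invite her fake identities. Those attacks change other agents' reports, and our positive results do not cover them.

**Definition 2.** The **active network** of a strategy profile $\mathbf a$ consists of the identities reachable from $s$, with their invitations and contributions. Its total contribution is denoted by $C$. A **mechanism** assigns a reward $r_j$ to each active identity, as a function of the active network. Inactive identities receive zero.

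For a randomized mechanism, $r_j$ is the expected reward. For $S\subseteq N$, let $R_S(\mathbf a)$ be the total reward of all identities of members of $S$.

**Definition 3.** A mechanism is **individually rational** (IR) if all rewards are nonnegative. It is **budget feasible** (BF) if they always sum to at most $B$. It is **asymptotically budget balanced** (ABB) if their sum tends to $B$ as $C\to\infty$.

Paying nobody resists every manipulation, so we also need a requirement that work is paid.

**Definition 4.** Let $g:(0,\infty)\to[0,\infty)$ be nonincreasing. A mechanism has **guarantee** $g$ if $r_j\ge c'_j\,g(C)$ for every active identity $j$. The guarantee is **nontrivial** if $g\not\equiv0$.

For example, PRDM with parameters $c_s$ and $\beta$ has guarantee $(1-\beta)Bc_s/(c_s+C)^2$.

**Definition 5.** Let $\gamma\ge1$. A mechanism is **$(k,\gamma)$-collusion-proof** on a class of networks if

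$$R_S(\mathbf a_S,\mathbf a_{-S})\le\gamma\,R_S(\mathbf t_S,\mathbf a_{-S})$$

for every network in the class, all capacities, every $S$ with $|S|\le k$, and every profile $\mathbf a$. It is **Sybil-proof** (SP) if it is $(1,1)$-collusion-proof. It is **incentive compatible** (IC) if this last condition holds for strategies without fake identities.

## 3 Balanced Flow Reward Mechanism

BFRM first draws a random set of *ticket holders*, with chances that increase with contribution. It then sends a prize from the sponsor to the holders, spreading it over the network as evenly as possible.

Let $G$ be a directed graph containing $s$, and let $T\not\ni s$ be a set of holders. The flow network $H(G,T)$ has a sink $z$ and two nodes $u^-,u^+$ for each vertex $u$. Its arcs are

- a *vertex arc* $e_u=(u^-,u^+)$ for each vertex $u$;
- a *free arc* $(u^+,w^-)$ for each edge $(u,w)$;
- a *free arc* $(b^+,z)$ for each holder $b$.

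For a unit flow $f$ from $s^-$ to $z$, the *load* of $u$ is $f_u=f(e_u)$. The flow is **balanced** if its vector of loads, sorted from largest to smallest, is lexicographically minimal.

Suppose some holder is reachable. Every cycle contains a vertex arc, so cancelling a cycle improves a flow. We may therefore minimize over the compact set of flows bounded by $1$. Hence a balanced flow exists, and every balanced flow is acyclic.

Its loads are unique. Indeed, the sum of the $j$ largest loads is convex for each $j$. So the midpoint of two optimal load vectors has the same sorted entries as they do, and hence the same Euclidean norm. This forces the two vectors to coincide.

The **share** $\mu_{G,T}(b)$ of a holder $b$ is her load in a balanced flow. Other vertices have share zero. If no holder is reachable, all shares are zero.

The parameters of BFRM are a number $\beta\in[0,1)$ and the distribution of a positive random variable $\theta$. Write $\varphi(x)=\mathbb E[\mathrm e^{-\theta x}]$. The default choice is the exponential distribution with rate $c_s>0$, for which $\varphi(x)=c_s/(c_s+x)$.

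> **Algorithm 1: Balanced Flow Reward Mechanism**
>
> **Input:** the active network $G$, its contributions, and the budget $B$.
>
> 1. Set the prize $P(C)=B\,(1-\beta\varphi(C))$.
> 2. ***Ticket phase.*** Draw $\theta$. Put each active identity $j$ into $T$ independently with probability $1-\mathrm e^{-\theta c'_j}$.
> 3. ***Flow phase.*** Compute the shares $\mu_{G,T}$.
>
> **Output:** $r_j=P(C)\,\mathbb E[\mu_{G,T}(j)]$.

The sponsor can pay these amounts deterministically. She can also make one draw and pay $P(C)\mu_{G,T}(j)$, which gives the same expected rewards and never exceeds the budget. One draw needs $O(n^2)$ linear programs on a network with $n$ vertices: minimize the largest load not yet fixed, fix the loads that attain this value in every optimum, and repeat. We do not claim that the exact expectation can be computed efficiently.

### 3.1 An Example of BFRM

The sponsor invites agents 1 and 2. Agent 1 invites 3 and 4, and agent 2 invites 4 and 5. Each agent contributes $12$. With $B=120$, $c_s=20$ and $\beta=0.2$, we have $\varphi(60)=1/4$, so the prize is $114$.

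- If $T=\{3,4,5\}$, agents 1 and 2 have load $1/2$ each, and each sends $1/6$ to agent 4. Every holder has share $1/3$ and receives $38$.
- If $T=\{1,3,4,5\}$, agent 1 keeps her half and receives $57$. Agents 4 and 5 receive $28.5$ each, and agent 3 receives nothing in this draw.

Some agent holds a ticket with probability $3/4$, so the expected total payment is $85.5$.

## 4 Properties of BFRM

We treat the budget and the guarantee first, and then turn to manipulation.

**Theorem 1.** *BFRM is IR, BF and ABB. It has guarantee $(1-\beta)g_\theta$, where $g_\theta(x)=B\,\mathbb E[\theta\mathrm e^{-\theta x}]$.*

*Proof.* Shares are nonnegative. By Lemma 1(c) below, they sum to $1$ when some active identity is a holder. This has probability $1-\varphi(C)$, so the rewards sum to $B(1-\beta\varphi(C))(1-\varphi(C))$. That amount is at most $B$ and tends to $B$.

If $j$ is the only holder, her share is $1$. The probability of this event is

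$$\mathbb E\big[(\mathrm e^{\theta c'_j}-1)\,\mathrm e^{-\theta C}\big]\ge c'_j\,\mathbb E[\theta\mathrm e^{-\theta C}].$$

Since $P(C)\ge(1-\beta)B$, the guarantee follows. ∎

The default distribution gives $g_\theta(x)=Bc_s/(c_s+x)^2$, so BFRM matches the guarantee of PRDM. The next result shows that little more is possible, even if collusion and fake identities are ignored.

**Theorem 2.** *If an IR, BF and IC mechanism has guarantee $g$, then $\int_0^\infty g\le B$. Conversely, for every nonincreasing $g\ge0$ with $\int_0^\infty g\le B$, some distribution of $\theta$ gives $g_\theta\ge g/\mathrm e$. If this $g$ is a nonnegative mixture of decreasing exponentials, some distribution gives $g_\theta\ge g$.*

*Proof.* Take a path of agents, each of capacity $\varepsilon$. By inviting nobody, the $j$-th agent secures $\varepsilon g(j\varepsilon)$. By IC she receives at least this much when truthful. The path can be arbitrarily long, so

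$$\int_\varepsilon^\infty g\le\sum_{j\ge1}\varepsilon g(j\varepsilon)\le B.$$

Now let $\varepsilon\to0$.

For the converse, we may increase $g$ so that it is left-continuous and has integral $B$. Write $g(x)=\rho([x,\infty))$ for a measure $\rho$ on $(0,\infty)$. Then $\int y\,d\rho(y)=B$. Giving $1/\theta$ the distribution $y\,d\rho(y)/B$ yields

$$g_\theta(x)=\int\mathrm e^{-x/y}\,d\rho(y)\ge g(x)/\mathrm e.$$

If instead $g(x)=\int\mathrm e^{-yx}d\rho(y)$, scale it to have integral $B$ and give $\theta$ the distribution $d\rho(y)/(By)$. Then $g_\theta=g$. ∎

The main theorem needs four lemmas on balanced flows. Given such a flow $f$, put $\ell_e=f(e)$ on vertex arcs and $\ell_e=0$ on free arcs. The **label** of a node $p$ is

$$\pi(p)=\min_{\text{paths }Q\text{ from }p\text{ to }z}\ \max_{e\in Q}\ell_e,$$

with $\pi(z)=0$, and $\pi(p)=1$ if there is no such path. All labels lie in $[0,1]$. Every vertex satisfies $f_u\le\pi(u^-)$, since $e_u$ is the only arc leaving $u^-$.

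**Lemma 1.** *Let $f$ be balanced and let $e=(p,q)$ be an arc.*

*(a) $\pi(p)\le\max(\ell_e,\pi(q))$, with equality if $f(e)>0$. In particular, labels never increase along the flow.*

*(b) If $\pi(q)<\pi(p)$, then $e$ is a vertex arc and $f(e)=\pi(p)$.*

*(c) $\pi(s^-)=1$. Each holder $b$ has $\pi(b^+)=0$ and $\pi(b^-)=f_b$, and sends no flow to her children. Hence the shares sum to $1$.*

*Proof.* The inequality in (a) is immediate from the definition. Suppose it is strict and $f(e)>0$. Take a path from $p$ to $z$ that starts with $e$ and carries flow on every arc. Its largest load $y$ satisfies $y\ge\max(\ell_e,\pi(q))>\pi(p)$.

Move a small amount of flow from this path to a path attaining $\pi(p)$. Loads above $y$ do not change, some load equal to $y$ falls, and every load that rises stays below $y$. This contradicts balance.

In (b), part (a) gives $\ell_e\ge\pi(p)>0$. So $e$ is a vertex arc carrying flow, and the equality in (a) gives $f(e)=\pi(p)$.

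The labels in (c) follow from the definition. Flow on an arc $(b^+,w^-)$ would give $0=\pi(b^+)=\pi(w^-)\ge f_w>0$. ∎

Deleting unused arcs leaves a flow balanced. So shares do not change when we delete unreachable vertices or edges leaving holders.

The next lemma compares two networks. We say that a flow *uses* a node if it is positive on some arc at that node.

**Lemma 2.** *Let $f,f'$ be balanced flows in flow networks $H,H'$, with labels $\pi,\pi'$. Let $U$ be a set of common nodes, let $\lambda\ge1$ and $0<x\le1$, and put*

$$D=\{p\in U:\ \min(\pi'(p),x)>\lambda\pi(p)\}.$$

*Assume that*

*(i) $\pi'(p)\le\max(x,\pi(p))$ for every $p\in U$ used by $f'$;*

*(ii) every arc that carries $f$ out of $D$, or carries $f'$ into $D$, belongs to both networks and has both ends in $U$.*

*Then $f'_b\le\lambda f_b$ for every common holder $b$ with $b^-\in U$.*

*Proof.* Extend each flow by zero to arcs outside its network. Note that $s^-,z\notin D$.

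Let $e=(p,q)$ carry $f$ out of $D$. Then

$$\min(\pi'(q),x)\le\lambda\pi(q)\le\lambda\pi(p)<\min(\pi'(p),x).$$

So $\pi'(q)<\pi'(p)$. By Lemma 1(b), $e$ is a vertex arc and $f'(e)=\pi'(p)>\lambda\pi(p)\ge\lambda f(e)$.

Let $e=(p,q)$ carry $f'$ into $D$. Then

$$\lambda\pi(p)\ge\min(\pi'(p),x)\ge\min(\pi'(q),x)>\lambda\pi(q).$$

By Lemma 1(b), $e$ is a vertex arc and $f(e)=\pi(p)$. Also $\pi'(p)\le\lambda\pi(p)$. This follows from $p\notin D$ if $\pi'(p)\le x$, and from (i) otherwise. Hence $f'(e)\le\pi'(p)\le\lambda f(e)$.

Thus $f'-\lambda f$ is nonnegative on arcs leaving $D$ and nonpositive on arcs entering $D$. Its net outflow from $D$ is zero, so it vanishes on all these arcs.

Suppose $f'_b>\lambda f_b$. Then $\pi'(b^-)>\lambda\pi(b^-)$, and (i) gives $\pi'(b^-)\le x$. So $b^-\in D$, whereas $b^+\notin D$. The arc $e_b$ then leaves $D$ with $f'_b-\lambda f_b>0$, a contradiction. ∎

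**Lemma 3.** *If $T\subseteq T'$ and some vertex of $T$ is reachable, then $\mu_{G,T'}(b)\le\mu_{G,T}(b)$ for all $b\in T$.*

*Proof.* Apply Lemma 2 to $H=H(G,T)$ and $H'=H(G,T')$, with $U$ the set of all nodes and $\lambda=x=1$. Condition (i) is trivial. Condition (ii) holds because the extra arcs of $H'$ end at $z\notin D$. ∎

The key step is to bound the influence of an agent who holds no ticket.

**Lemma 4.** *Let $v\notin T\cup\{s\}$ have $d$ children in $G$. Obtain $G'$ as follows. Delete the edges leaving $v$ and add any new vertices, none of them holders. Then add any edges that start at $v$ or a new vertex and end at $v$, a new vertex or a former child of $v$. For every $b\in T$,*

$$\mu_{G',T}(b)\le\max(2,d)\,\mu_{G,T}(b).$$

*Proof.* Put $\lambda=\max(2,d)$. We may assume that a holder is reachable in $G'$, and hence in $G$. Added edges ending at $v$ lie on no simple path from $s$, so we delete them. Let $f,f'$ be balanced flows in $H=H(G,T)$ and $H'=H(G',T)$, with labels $\pi,\pi'$.

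Let $U$ contain all nodes of $H$ except $v^+$. Let $K$ contain the nodes of $H'$ outside $U$. The two networks have the same arcs within $U$, and in each of them $e_v$ is the only arc leaving $U$.

Consider the nodes $p\in U$ that are used by $f'$ and have $\pi'(p)>\pi(p)$. If there are none, then $f'_b\le f_b$ for every holder and we are done. Otherwise let $x$ be the largest value of $\pi'$ among them. Condition (i) of Lemma 2 then holds. It suffices to prove the following claim.

$(*)$ *We have $\pi(p)\ge x/\lambda$ for $p=v^-$ and for every $p\in U$ that receives $f'$-flow directly from $K$.*

Indeed, these nodes then lie outside $D$, which gives condition (ii).

**Case 1: $\pi(v^-)\ge x$.** We first show that $\pi(v^+)\ge x/\lambda$. This is clear if $\pi(v^+)\ge\pi(v^-)$. Otherwise Lemma 1(b) gives $f_v\ge x$. Then $v$ sends at least $x/d$ to some child $w$, so $\pi(v^+)=\pi(w^-)\ge f_w\ge x/d$.

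By Lemma 1(a), every child $w$ of $v$ has $\pi(w^-)\ge\pi(v^+)$. This proves $(*)$.

**Case 2: $\pi(v^-)<x$.** Define

$$Z=\{p:\pi'(p)\ge x\},\qquad Y=\{p\in Z\cap U:\pi(p)<x\},\qquad Y'=Y\cup(Z\cap K).$$

Neither $s^-$ nor $z$ lies in $Y'$.

*Step 1: the flow entering $Y$.* Let $I$ be the set of arcs carrying $f'$ into $Y'$. It is nonempty, because the node that defines $x$ lies in $Y$ and is used by $f'$.

Let $e=(p,q)\in I$. Labels do not increase along $f'$, so $p\in Z\setminus Y'$. This means that $p\in U$ and $\pi(p)\ge x$. In particular $p\ne v^-$, so $q\in Y$. By Lemma 1(b), $e$ is a vertex arc with $f(e)=\pi(p)$. Condition (i) now gives $f'(e)\le\pi'(p)\le\pi(p)=f(e)$.

Let $O$ be the set of arcs of $H'$ from $Y'$ to nodes outside $Z$, and let $m=|O|$. By Lemma 1(b), each of them is a vertex arc on which $f'$ is at least $x$. Conservation of $f'$ on $Y'$ gives

$$f(I)\ge f'(I)\ge mx,\qquad f(I)>0.\tag{1}$$

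*Step 2: the flow leaving $Y$.* Call an arc of $H$ an *exit* if it goes from $Y$ to a node outside $Z\cap U$. Every exit other than $e_v$ belongs to $O$ and has both ends in $U$. So there are at most $m+1$ exits. Each is a vertex arc with its tail in $Y$, so $f$ is less than $x$ on it.

Let $Y_0$ be the set of nodes reachable from heads of arcs in $I$ along arcs that carry $f$ within $Y$. Since labels do not increase along $f$, this flow leaves $Y_0$ only through exits. By (1), the exits starting in $Y_0$ carry a positive total of at least $mx$. Each carries less than $x$, so there are at least $m+1$ of them.

Therefore there are exactly $m+1$ exits, and all start in $Y_0$. One is $e_v$, and the other $m$ make up $O$. In particular $v^-\in Z$, we have $e_v\notin O$, and no arc of $O$ starts in $K$. Following $f'$ from $v^-$ through $K$, we see that every node named in $(*)$ lies in $Z\cap U$.

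*Step 3: every node of $Z\cap U$ has $\pi\ge x/2$.* Suppose not. Then $Y_1=\{p\in Y:\pi(p)<x/2\}$ contains some node $p$. On a path of $H$ attaining $\pi(p)$, all labels are below $x/2$. The first arc by which this path leaves $Z\cap U$ is thus an exit starting in $Y_1$.

The tail of that exit also lies in $Y_0$. So some path starts with an arc of $I$, continues within $Y$, and reaches $Y_1$. On the arc where it first enters $Y_1$, the label falls from at least $x/2$ to below $x/2$. By Lemma 1(b), $f$ is at least $x/2$ on this arc.

The flow $f$ leaves $Y_1$ only through exits starting in $Y_1$, and each of these carries less than $x/2$. So there are at least two of them. The $m+1$ exits therefore carry less than

$$2\cdot\frac x2+(m-1)x=mx$$

in total, which contradicts Step 2.

Steps 2 and 3 prove $(*)$, since $\lambda\ge2$. ∎

**Theorem 3.** *Let $\Delta\ge2$. On any directed network, let $S$ be a nonempty coalition whose members have at most $\Delta$ children each. Under BFRM, every profile $\mathbf a$ satisfies*

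$$R_S(\mathbf a_S,\mathbf a_{-S})\le\Delta^{|S|-1}R_S(\mathbf t_S,\mathbf a_{-S}).$$

*Proof.* Fix $\mathbf a_{-S}$. Every real agent who is active after the deviation was active before it, and no member of $S$ exceeds her capacity. So the deviation does not increase $C$ or the prize. It remains to compare the shares.

We couple the two ticket phases. We draw tickets for inactive identities too, which does not affect any share. Use the same $\theta$ in both phases, and the same tickets outside the coalition.

For each $i\in S$, draw an independent Poisson process of rate $\theta$ on $[0,c_i]$. When truthful, $i$ is a holder if this interval contains a point. Under the deviation, give her identities disjoint subintervals of lengths $c'_j$. An identity is a holder if its subinterval contains a point. Both phases have the correct distribution. Moreover, if $i$ is not a holder when truthful, none of her identities is a holder under the deviation.

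Fix the outcome. Let $(G,T)$ be the graph and the holders before the deviation, and let $(G_2,T_2)$ be those after it. Put $S_1=S\cap T$ and $S_0=S\setminus T$. If $S_1=\emptyset$, or if no holder is reachable in $G_2$, the deviating coalition has share zero. Assume otherwise, so that $|S_0|\le|S|-1$.

**Part 1: members without tickets.** Let $G_1$ be the graph in which only the members of $S_0$ deviate. Applying Lemma 4 once for each of them gives

$$\sum_{b\in S_1}\mu_{G_1,T}(b)\le\Delta^{|S|-1}\sum_{b\in S_1}\mu_{G,T}(b).\tag{2}$$

**Part 2: members with tickets.** Flow stops at holders, and the fake identities of $i$ can be reached only through $i$. So $(G_2,T_2\cup S_1)$ has the same shares as $(G_1,T)$. By Lemma 3, every holder outside the coalition has at least as large a share in $(G_2,T_2)$ as in $(G_1,T)$. Shares sum to $1$ in both cases. Hence the coalition's share in $(G_2,T_2)$ is at most the left side of (2).

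Taking expectations completes the proof. ∎

**Corollary 1.** *BFRM is SP and IC on all directed networks, for the strategies of Definition 1. If $\beta>0$, an active agent strictly loses from any deviation that lowers $C$. This includes working less, and withholding an invitation from someone who is not otherwise reached.*

*Proof.* Take $|S|=1$ in the proof of Theorem 3. The agent's expected share does not rise, and her truthful expected share is positive. For $\beta>0$, the prize is strictly increasing in $C$. ∎

### 4.1 Example

Consider the two paths $s\to1\to2\to3$ and $s\to4\to5\to6$. Agents 1 and 2 have capacity $1/M$, agent 3 has capacity $M$, and the others have capacity $1$. Fix $c_s$ and $\beta$, and let $M$ grow.

Under PRDM, agent 1 receives $O(B/M)$, because she and her child have small capacities. Agent 6 also receives $O(B/M)$, because she shares a layer with agent 3. If agent 1 withholds her invitation, agent 6 receives $\Omega(B)$. So the pair gains a factor $\Omega(M)$. Under BFRM, no pair in this network gains more than a factor $2$.

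## 5 Discussion

The factor in Theorem 3 grows with the degree and with the size of the coalition. We now show that it cannot be lowered for any $\Delta$ or $k$.

**Theorem 4.** *Let $\Delta,k\ge2$ and $1\le\gamma<\Delta^{k-1}$, and allow arbitrary positive capacities. No IR and BF mechanism with a nontrivial guarantee is $(k,\gamma)$-collusion-proof on all acyclic networks with at most $\Delta$ children per vertex. This holds even if colluders can only withhold invitations. For $\Delta=2$, it holds already on trees.*

*Proof.* Suppose such a mechanism exists, and choose $c>0$ with $g(2c)>0$. A network obtained by withholding invitations is itself a possible true network. So we may apply collusion-proofness repeatedly.

*Switches.* A switch of length $L$ has agents $u_l$, $h_l$ and $y_{l,j}$ for $1\le l\le L$ and $1\le j\le\Delta$. Its edges are

$$u_l\to u_{l+1},\qquad u_l\to h_l,\qquad h_l\to y_{l,j},\qquad y_{l,j}\to y_{l+1,j},$$

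whenever both ends exist. Its entry is $u_1$, and its outlets are $y_{L,1},\dots,y_{L,\Delta}$. *Column $l$* consists of $u_l$, $h_l$ and, if $l>1$, the agents $y_{l-1,j}$. The columns are disjoint.

To *arm* the switch at column $l$, delete the edges $u_l\to u_{l+1}$ and $y_{l-1,j}\to y_{l,j}$, where present. Every outlet is still reachable from the entry, but only through $h_l$. We call $h_l$ the *selector*. By withholding invitations, she can cut off all outlets but one of her choice.

Arming takes at most $\Delta+1$ steps, and in each step one agent of the column withholds one invitation. Pair this agent with each other agent of the column and apply collusion-proofness and IR. It follows that one step multiplies the largest reward in the column by at most $2\gamma$.

Before arming, the rewards of all $L$ columns sum to at most $B$. So in any fixed surrounding network, arming at a uniformly random column leaves the selector an expected reward of at most

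$$\delta=(2\gamma)^{\Delta+1}B/L.\tag{3}$$

*The network.* Arrange switches in a complete $\Delta$-ary tree with $J=(k-1)m$ levels, where $m\ge1$. The sponsor invites the entry of the top switch. Each outlet has one child. This child is the entry of a switch on the next level or, on the last level, a *worker*. Each of the $\Delta^J$ workers has capacity $c$. All other agents together have capacity $c$.

Choose a column for every switch and a worker $b$, all uniformly and independently. For $0\le j\le J$, define $G_j$ as follows. All switches are armed at their chosen columns, and the first $j$ selectors on the route to $b$ keep only the outlet leading to $b$. Since $G_0$ does not depend on $b$,

$$\mathbb E[r_b(G_0)]\le B\Delta^{-J}.$$

Consider a switch on the route below the first $j$. Condition on $b$ and on the columns of all other switches. This fixes the network surrounding it in $G_j$, while its own column remains uniform. By (3), its selector has expected reward at most $\delta$ in $G_j$.

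For $j\le J-(k-1)$, the next $k-1$ selectors and $b$ form a coalition of size $k$ that can turn $G_j$ into $G_{j+k-1}$. Hence

$$\mathbb E[r_b(G_{j+k-1})]\le\gamma\big(\mathbb E[r_b(G_j)]+(k-1)\delta\big).$$

In $G_J$, the only active worker is $b$, so $C\le2c$. Applying the guarantee and iterating the last inequality $m$ times gives

$$c\,g(2c)\le\mathbb E[r_b(G_J)]\le B\Big(\frac{\gamma}{\Delta^{k-1}}\Big)^m+\gamma^mJ\delta.$$

Let $L\to\infty$ and then $m\to\infty$. The right side tends to zero, a contradiction.

*Trees.* For $\Delta=2$, let a switch be an entry agent followed by two disjoint paths of $L$ agents, whose last agents are the outlets. Column $l$ consists of the $l$-th agent of each path, and no arming is needed. Given $b$, the selector is the agent of the chosen column on the path that does not lead to $b$. She acts by withholding her only invitation. Her expected reward before she acts is at most $B/L$, and the rest of the proof is unchanged. ∎

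**Corollary 2.** *Without a degree bound, no IR and BF mechanism with a nontrivial guarantee is $(2,\gamma)$-collusion-proof on all acyclic networks for any finite $\gamma$.*

*Proof.* Apply Theorem 4 with $k=2$ and $\Delta>\gamma$. ∎

The switches for $\Delta>2$ use agents with two inviters. On trees, the sponsor can identify the agents who choose among many branches, and she can afford to pay them. This removes the dependence on the degree.

**Mechanism 2.** Use Algorithm 1 with the following shares. Call a vertex *live* if its subtree contains a holder. The sponsor divides one unit equally among her live children. A holder keeps everything she receives. Any other live agent with $m$ live children passes a fraction $2^{1-m}$ to each of them, and keeps the fraction $\eta(m)=1-m2^{1-m}$.

**Theorem 5.** *Suppose the network is a tree and strategies must keep it a tree. Then Mechanism 2 has the properties in Theorem 1 and is $(k,2^{k-1})$-collusion-proof for all $k\ge1$.*

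*Proof.* The shares sum to $1$ when a holder is active, and a sole holder has share $1$. So the proof of Theorem 1 applies.

Fix a coalition and couple the tickets as in Theorem 3. Again the prize does not rise. For a vertex $u$ of the tree before the deviation, let $k_u$ be the number of members in its subtree. Let $X_u$ and $X'_u$ be the fractions of a unit entering $u$ that go to the coalition before and after the deviation. Each is zero if $u$ is then not live, and both are zero if $k_u=0$.

We show that $X'_u\le2^{k_u-1}X_u$ by induction from the leaves. We may assume that $u$ is live after the deviation, and hence before it.

If $u$ is a holder before the deviation, then $X_u=1$ when she is a member, and $X'_u=0$ when she is not. So assume that she is not a holder, and let $m$ be her number of live children before the deviation.

Suppose $u$ is not a member, and $j$ of these children cease to be live. Each of their subtrees contains a member, so every remaining live child $w$ has $k_w\le k_u-j$. The fraction passed to $w$ grows by a factor of at most $2^j$. This also holds for the sponsor, since $m/(m-j)\le j+1$. The claim follows by induction.

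Suppose $u$ is a member. None of her identities is a holder. Let $m'\le m$ of her real children remain invited and live. If a live identity $y$ of $u$ has $m_y$ live children, then $\sum_y(m_y-1)=m'-1$. So each of the $m'$ children receives a fraction of at least $2^{1-m'}$. Her identities thus keep at most $\eta(m')\le\eta(m)$.

Let $Q\in[0,1]$ be the largest $X'_w$ among her $m$ originally live children. Then

$$X'_u\le\eta(m)+(1-\eta(m))\,Q.\tag{4}$$

If $k_u=1$, then $Q=0$ and $X'_u\le\eta(m)=X_u$. Otherwise, the child attaining $Q$ has $X_w\ge2^{2-k_u}Q$ by induction. Therefore

$$2^{k_u-1}X_u\ge2\eta(m)+2^{2-m}Q.\tag{5}$$

The right sides of (4) and (5) are affine in $Q$. The latter is at least the former at $Q=0$. The same holds at $Q=1$, because $m-1\le2^{m-2}$ for every integer $m\ge1$. This completes the induction, and $u=s$ gives the theorem. ∎

By Theorem 4, the factor $2^{k-1}$ is optimal on trees.

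Finally, each of our colluders uses her own capacity and contacts. Neither restriction can be dropped.

**Proposition 1.** *Suppose colluders can transfer capacity, or can invite one another without being neighbors. Then every IR and BF mechanism with a nontrivial guarantee lets pairs gain an unbounded factor, even on paths.*

*Proof.* Choose $c$ with $g(2c)>0$. Take a path of $L$ agents of total capacity $c$, followed by $L$ workers of capacity $c$ each. Some agent $u$ in the first group and some worker $b$ each receive at most $B/L$.

Let $u$ take over the capacity of $b$ and invite nobody. Alternatively, let $u$ invite only $b$, who invites nobody. In both cases $C\le2c$, so the pair receives at least $c\,g(2c)$ in place of at most $2B/L$. ∎

## 6 Conclusion

We determined the trade-off among Sybil attacks, collusion and guaranteed pay when the total contribution is not bounded in advance and each colluder follows Definition 1. Any nontrivial guarantee forces a worst-case gain factor of $\Delta^{k-1}$ on networks with at most $\Delta\ge2$ children per agent, and of $2^{k-1}$ on trees. At exactly these factors, the sponsor can also have Sybil-proofness, asymptotic budget balance, and a guarantee within a constant factor of any that incentive compatibility allows.

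Two questions remain open. If the sponsor knows a bound on the total contribution, a low flat rate resists all collusion, and we do not know the best guarantee at intermediate factors. We also do not know whether our factors can be attained together with resistance to parallel Sybil attacks.
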